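# Preferential Bayesian Optimization with Noisy Experiments: Logarithmic Memory Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study preferential Bayesian optimization (BO) when experiments are noisy. A person compares realized experiences, and the goal is to maximize expected utility. Each new experience is compared with one of the last $m$, and nothing else is observed. We show that the memory $m$ decides whether preferences can replace scalar evaluations over a horizon $T$. With $m=1$, which covers both consecutive comparisons and independent duels, every algorithm has linear worst-case regret. With $m=2$, sublinear regret is attainable, but the minimax regret remains $T^{1-o(1)}$ whenever $m=o(\log T)$. With $m\ge C\log T$, preferences can simulate any scalar-feedback algorithm at a constant-factor cost per doubling epoch. This gives regret $\mathcal O(\sqrt{T\gamma_T\log T})$, where $\gamma_T$ is the maximum information gain. The results hold for every nontrivial Hölder continuous kernel, with arbitrary bounded noise whose law may depend on the input.

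## 1 Introduction

Bayesian optimization searches for the best setting of a system through a small number of costly experiments. Its theory tolerates very general noise: if an experiment at $x$ returns any bounded random value with mean $f(x)$, regret of order $\sqrt{T\gamma_T}$ is achievable up to logarithms (Valko et al., 2013; Li & Scarlett, 2022).

In *preferential* BO (González et al., 2017), a person's comparison takes the place of the measurement. Xu et al. (2024) gave the first bound on total cumulative regret for this problem. Their algorithm, POP-BO, compares each new point with the previous one, since a person who lives through every experiment may still remember the last. Their bound has an extra factor of about $T^{1/4}$, which they attribute to scalar values determining preferences while the converse fails. Later work removed this factor (Pásztor et al., 2024; Kayal et al., 2025), which suggests that the two kinds of feedback are equally useful.

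These guarantees assume that every experiment at $x$ has utility exactly $f(x)$, so that only the answer is random. In applications, the experiment is random too. A thermostat policy feels different from day to day, and a recipe varies between batches. The person compares what actually happened. Erarslan et al. (2025) develop consecutive comparisons for perishable food samples and consider windows of several past samples, but they explicitly leave stochastic production outside their model.

We therefore ask: *under the noise that scalar BO handles routinely, can preferences replace scalar evaluations, and how long must the person remember an experience?* The answer has three regimes.

| Memory | Minimax expected regret |
|---|---|
| $m=1$ | $\Theta(T)$ |
| $2\le m=o(\log T)$ | $o(T)$, but $T^{1-o(1)}$ |
| $m\ge C\log T$ | $\mathcal O(\sqrt{T\gamma_T\log T})$, as with scalar feedback |

We review the related work and then list the contributions.

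**Kernelized Dueling Bandits.** Pásztor et al. (2024) obtain regret $\tilde{\mathcal O}(\gamma_T\sqrt T)$, and Kayal et al. (2025) obtain $\tilde{\mathcal O}(\sqrt{T\gamma_T})$. Ben Yahmed et al. (2026) treat general function classes. In these works the link is applied to a deterministic utility. Mehta et al. (2023) instead model the probability of beating a random opponent, known as the Borda score.

**Preferences with Hidden Context.** Siththaranjan et al. (2024) show that preference learning with unobserved context recovers the Borda ranking, which can differ from the ranking by expected utility. Gölz et al. (2025) quantify the resulting loss. Aiyer & Shao (2026) study how many independent repetitions of one comparison within a context are needed to rank by average utility. In our protocol no pair is compared twice, and the data need not split into independent blocks. Overlapping comparisons make the mean identifiable at memory two. Hence a lower bound cannot follow from matching moments within a block.

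**Reductions to Scalar Feedback.** Ailon et al. (2014) reduce dueling bandits with a linear link to ordinary bandits. We borrow their idea of drawing opponents from the previous epoch. Wang et al. (2023) convert preferences to rewards when outcomes are observed and the reward lies in a known class. Chayti et al. (2026) construct unbiased estimates of utility gaps from noisy comparisons. Here the outcomes are hidden and the opponents have an unknown law.

**Bradley–Terry Models with Random Strengths.** That win rates determine strengths goes back to Zermelo (1929). Diel et al. (2017) bound the excess log-likelihood risk when a law of strengths is estimated from a sparse comparison graph. Regret bounds require control of differences of means, and the rate at which comparisons reveal those differences is our subject.

**Our contributions.**

- **Algorithm design.** We turn preferences into nearly unbiased scalar evaluations. Each costs a constant expected number of experiments, after a calibration by two convex programs. This gives a black-box reduction for arbitrary function classes.
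- **The threshold for learnability.** Memory one forces linear regret, even with arbitrarily small noise. Memory two gives sublinear regret.
- **The threshold for polynomial rates.** Regret $\mathcal O(T^{1-\beta})$, for any $\beta>0$, requires memory $\Omega(\log T)$. The proof constructs laws with different means that agree on all small comparison trees.

## 2 Problem Statement

An instance is a measurable family of laws $(P_x)_{x\in\mathcal X}$. The law $P_x$ describes the utility of the experience produced by an experiment at $x$. We maximize

$$f(x)=\int u\,dP_x(u).$$

**Assumption 2.1.** The set $\mathcal X\subset\mathbb R^d$ is compact. The kernel $k$ satisfies $k(x,x)\le1$, and $x\mapsto k(x,\cdot)$ is Hölder continuous into its reproducing kernel Hilbert space $\mathcal H_k$. Some function in $\mathcal H_k$ is nonconstant on $\mathcal X$.

The linear, squared exponential and Matérn kernels qualify after normalization.

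**Assumption 2.2.** Each $P_x$ is supported on $[-M,M]$, and $\|f\|_k\le B$, where $M,B>0$.

Only the mean is assumed regular. The shape of $P_x$ may vary arbitrarily with $x$.

**Assumption 2.3 (Memory $m$).** At step $t$, the algorithm chooses $x_t$ and, if $t\ge2$, an earlier step $\pi_t$ with $1\le t-\pi_t\le m$. A fresh hidden utility $U_t\sim P_{x_t}$ is drawn. The algorithm observes only a bit $Y_t$ which, given the past and $U_t$, equals one with probability

$$\sigma(U_t-U_{\pi_t}),\qquad \sigma(u)=\frac1{1+e^{-u}}.$$

**Remark 2.4 (Earlier protocols).** The setting of POP-BO is $m=1$ and $P_x=\delta_{f(x)}$. A duel between two fresh experiments also needs only $m=1$, with every second answer ignored.

## 3 Scalar Evaluations from Preferences

**Notations.** The letter $C$ denotes a positive constant that may change between occurrences. It depends only on $M$ in Secs. 3, 4 and 5.1. Elsewhere it may also depend on $\mathcal X,k,B$, but never on $T$ or $m$.

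For a law $Q$ on $[-3M,3M]$, define the win rate and its inverse by

$$b_Q(u)=\int\sigma(u-u')\,dQ(u'),\qquad \theta_Q=b_Q^{-1}.$$

Let $J=[\sigma(-2M),\sigma(2M)]$. If $Q$ is supported on $[-M,M]$, then $b_Q([-M,M])\subset J$ and $\theta_Q(J)\subset[-3M,3M]$.

Let $\Omega\subset\mathbb C$ be the open neighborhood of $J$ of radius $\sigma'(8M)/4$. Let $\mathcal A$ be the space of bounded holomorphic functions on $\Omega$ that are real on $J$, with supremum norm $\|\cdot\|_\Omega$.

### 3.1 Probing an Experience

Fix a reference distribution $\xi$ on $\mathcal X$ and let $Q=\int P_x\,d\xi(x)$. Run one experiment, which we call the *anchor*. Then run fresh experiments drawn from $\xi$, and compare each with the anchor. Given the anchor's utility $u$, its wins are i.i.d. Bernoulli variables with parameter $p=b_Q(u)$.

We want an unbiased estimate of $u=\theta_Q(p)$. Although $\theta_Q$ is unknown, it lies in a fixed class.

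**Lemma 3.1 (Analytic Inverse).** For every law $Q$ on $[-3M,3M]$, we have $\theta_Q(J)\subset[-5M,5M]$. Moreover, $\theta_Q$ extends to an element of $\mathcal A$ with $\|\theta_Q\|_\Omega\le5M+1$ and $|\operatorname{Im}\theta_Q|\le1$.

Let $\zeta$ map $\Omega$ conformally onto the unit disc, with $\zeta(1/2)=0$ and $\zeta'(1/2)>0$. By symmetry, $\zeta$ is real on $J$. Fix $\lambda$ with $\max_J|\zeta|<\lambda<1$, and set

$$v(p)=(\zeta(p)^j)_{j\ge0}\in\ell^2,\qquad v(\rho)=\int v(p)\,d\rho(p).$$

Expanding $\varphi\circ\zeta^{-1}$ in a power series shows that every $\varphi\in\mathcal A$ has the form

$$\varphi(p)=\langle a_\varphi,v(p)\rangle,\qquad \|a_\varphi\|\le\|\varphi\|_\Omega. \tag{1}$$

Consequently, for laws $\rho,\rho'$ on $J$,

$$\mathsf d(\rho,\rho'):=\sup_{\varphi\in\mathcal A,\ \|\varphi\|_\Omega\le1}\Big|\int\varphi\,d(\rho-\rho')\Big|\le\|v(\rho)-v(\rho')\|. \tag{2}$$

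**Lemma 3.2 (Probe).** There is a randomized procedure that reads i.i.d. Bernoulli$(p)$ bits, for unknown $p\in J$, and outputs $V\in\ell^2$ with

$$\mathbb EV=v(p),\qquad \|V\|=(1-\lambda)^{-1}.$$

Uniformly in $p$, it reads more than $l$ bits with probability at most $Ce^{-l/C}$.

To *probe $x$ against $\xi$* is to create an anchor at $x$ and apply this procedure to its wins.

### 3.2 Calibration

It remains to learn $\theta_Q$. Let $\rho$ be the law of $b_Q(U)$ for $U\sim Q$. It has mean $1/2$, and probing points drawn from $\xi$ gives unbiased estimates of $v(\rho)$.

Given an estimate $\hat\rho$, we fit a Bradley–Terry model to a population with these win rates:

$$\hat\vartheta\in\arg\max_{\vartheta:J\to[-3M,3M]}\ \mathcal L(\vartheta):=\int p\,\vartheta(p)\,d\hat\rho(p)-\frac12\iint\log\big(e^{\vartheta(p)}+e^{\vartheta(p')}\big)\,d\hat\rho(p)\,d\hat\rho(p'). \tag{3}$$

Let $\hat Q$ be the law of $\hat\vartheta(p)$ for $p\sim\hat\rho$.

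**Theorem 3.3 (Calibration Error Bound).** Let $Q$ be supported on $[-M,M]$, and let $\hat\rho$ be any law on $J$ with mean $1/2$. For any maximizer in (3), there is $c\in[-6M,6M]$ such that

$$\big|\theta_{\hat Q}(b_Q(u))-u-c\big|\le C\,\mathsf d(\hat\rho,\rho)\qquad\text{for all }u\in[-M,M].$$

Thus the utility scale can be learned at the parametric rate, up to a shift, without any smoothness of $Q$.

## 4 Algorithm

### 4.1 Anchored Algorithm

Let $H=2(7M+1)/(1-\lambda)$, and let $\mathsf{Alg}$ be any algorithm for scalar feedback. The constant $C_0$ below is a sufficiently large integer depending only on $M$.

**Algorithm 1 (Anchored Preferential BO).** Start with any reference distribution $\xi_0$. For $j=0,1,\dots$, set $n=2^j$ and $N=C_0n$, and do the following.

1. Probe $N$ independent draws from $\xi_j$ against $\xi_j$. Let $\bar V$ be the average output.
2. Choose $\hat\rho$ to minimize $\|v(\hat\rho)-\bar V\|$ among laws with mean $1/2$ on the uniform grid of $N+1$ points of $J$, endpoints included. Obtain $\hat Q$ from (3).
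3. Run a fresh copy of $\mathsf{Alg}$ with horizon $n$. When it queries $x$, probe $x$ against $\xi_j$ and compute $z=\langle a_{\theta_{\hat Q}},V\rangle$. Return $y=\pm H$ with probabilities $(1\pm z/H)/2$.
4. Let $\xi_{j+1}$ be the empirical distribution of these $n$ queries.

Stop after $T$ experiments. If a probe requests more than $m$ bits, act arbitrarily from then on.

By (1) and Lems. 3.1 and 3.2, $|z|\le H$, so step 3 is well defined. The person needs to retain only one anchor at a time.

### 4.2 Computations

Since $\langle v(p),v(p')\rangle=1/(1-\zeta(p)\zeta(p'))$, the first problem in step 2 is a convex quadratic program in $N+1$ weights. Problem (3) then maximizes a concave function over a box of dimension at most $N+1$. Neither problem involves the input dimension or the kernel. The analysis assumes exact solutions.

## 5 Theoretical Analysis

The cumulative regret counts every experiment, including those used as references:

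$$R_T=\sum_{t=1}^T\big(\sup_xf(x)-f(x_t)\big).$$

Let $R_T^\star(m)$ be the infimum, over randomized algorithms with memory $m$, of the supremum of $\mathbb ER_T$ over instances. Algorithms know $T,m,k,B,M$. We take $T\ge2$ throughout. All proofs are in the appendices.

### 5.1 Regret Bound with Logarithmic Memory

Let $\mathcal F$ be any class of functions bounded by $M$. Suppose $\mathsf{Alg}$ receives independent observations in $\{-H,H\}$ with mean $f(x)+c$. Let $\mathcal R(n)$ bound its root-mean-square regret at horizon $n$, uniformly over $f\in\mathcal F$ and $|c|\le6M$.

**Theorem 5.1 (Reduction to Scalar Feedback).** If $m\ge C\log T$, then on every instance supported on $[-M,M]$ with $f\in\mathcal F$, Alg. 1 satisfies

$$\mathbb ER_T\le C\Big(1+\sum_{j=0}^{\lfloor\log_2T\rfloor}\mathcal R(2^j)\Big).$$

No kernel assumption is needed here. When $\mathcal R(n)$ is a positive power of $n$ times logarithms, the sum is $\mathcal O(\mathcal R(T))$.

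### 5.2 Kernel-Specific Bounds

Let $\gamma_T=\max_{x_1,\dots,x_T}\frac12\log\det\big(\mathrm{Id}+(k(x_i,x_j))_{i,j}\big)$.

**Theorem 5.2 (Kernel Regret Bound).** If $m\ge C\log T$, then

$$R_T^\star(m)\le C\sqrt{T\gamma_T\log T}.$$

Known bounds on $\gamma_T$ (Srinivas et al., 2012; Vakili et al., 2021; Iwazaki, 2025) give $\tilde{\mathcal O}(\sqrt T)$ for the linear and squared exponential kernels. For the Matérn kernel with $\nu>1/2$, they give $\tilde{\mathcal O}(T^{(\nu+d)/(2\nu+d)})$. The squared exponential and Matérn exponents match the scalar lower bounds that Scarlett et al. (2017) prove for Gaussian noise.

### 5.3 Regret with Short Memory

**Theorem 5.3 (Memory One).** $R_T^\star(1)\ge T/C$.

Consecutive answers share an experience, so their correlations contain information absent from independent duels. The proof gives two instances with opposite objectives for which even the joint law of all answers is the same.

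**Theorem 5.4 (Memory Two).** For every $m\ge2$,

$$R_T^\star(m)\le CT\exp\big(-(\log T)^{1/3}/C\big).$$

The idea is that a signed combination of long comparison chains can imitate an anchor that is never forgotten. The next theorem shows that every substitute for long memory is expensive.

**Theorem 5.5 (Lower Bound for Every Memory).** For each integer $q\ge1$, there is a constant $C_q$, independent of $m$ and $T$, such that

$$R_T^\star(m)\ge e^{-C_qm}\,T^{q/(q+1)}\qquad\text{for all }m\ge1.$$

Both lower bounds remain true if the noise amplitude is restricted to any fixed positive level. Only their constants change.

**Corollary 5.6 (Memory Thresholds).** Let $(m_T)$ be any sequence of positive integers.

1. $R_T^\star(m_T)=o(T)$ if and only if $m_T\ge2$ for all large $T$.
2. $R_T^\star(m_T)=\mathcal O(T^{1-\beta})$ for some $\beta>0$ if and only if $\liminf_T m_T/\log T>0$.

## 6 Conclusion and Future Work

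With noisy experiments, preferential BO is learnable exactly when the memory is at least two. Polynomial rates require logarithmic memory, and a sufficiently large logarithmic memory recovers the scalar-feedback rate.

The exact subpolynomial factor between the two thresholds remains open. Our constants grow rapidly with $M$, and we have not evaluated the algorithm empirically. Unknown links and several comparisons per experiment are also left for future work.

## References

- Ailon, N., Karnin, Z., and Joachims, T. Reducing dueling bandits to cardinal bandits. ICML, 2014.
- Aiyer, S. and Shao, H. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.
- Ben Yahmed, A., Abeille, M., and Calauzènes, C. On the complexity of preference-based bandits. arXiv:2609.39351, 2026.
- Chayti, E. M., El Bakkali, T., and Saadi, O. Nonsmooth nonconvex optimization from noisy comparisons: Unbiased gap estimation and the price of preference feedback. arXiv:2602.05622, 2026.
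- Diel, R., Le Corff, S., and Lerasle, M. Learning latent structure of large random graphs. arXiv:1707.01365, 2017.
- Erarslan, A., et al. Consecutive preferential Bayesian optimization. arXiv:2511.05163, 2025.
- Gölz, P., Haghtalab, N., and Yang, K. Distortion of AI alignment: Does preference optimization optimize for preferences? arXiv:2505.23749, 2025.
- González, J., Dai, Z., Damianou, A., and Lawrence, N. Preferential Bayesian optimization. ICML, 2017.
- Iwazaki, S. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. NeurIPS, 2025.
- Kayal, A., Vakili, S., Toni, L., Shiu, D., and Bernacchia, A. Bayesian optimization from human feedback: Near-optimal regret bounds. ICML, 2025.
- Li, Z. and Scarlett, J. Gaussian process bandit optimization with few batches. AISTATS, 2022.
- Mehta, V., et al. Kernelized offline contextual dueling bandits. arXiv:2307.11288, 2023.
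- Nacu, Ş. and Peres, Y. Fast simulation of new coins from old. Annals of Applied Probability, 15(1A):93–115, 2005.
- Pásztor, B., Kassraie, P., and Krause, A. Bandits with preference feedback: A Stackelberg game perspective. NeurIPS, 2024.
- Scarlett, J., Bogunovic, I., and Cevher, V. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
- Siththaranjan, A., Laidlaw, C., and Hadfield-Menell, D. Distributional preference learning: Understanding and accounting for hidden context in RLHF. ICLR, 2024.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. IEEE Transactions on Information Theory, 2012.
- Vakili, S., Khezeli, K., and Picheny, V. On information gain and regret bounds in Gaussian process bandits. AISTATS, 2021.
- Valko, M., Korda, N., Munos, R., Flaounas, I., and Cristianini, N. Finite-time analysis of kernelised contextual bandits. UAI, 2013.
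- Wang, Y., Liu, Q., and Jin, C. Is RLHF more difficult than standard RL? arXiv:2306.14111, 2023.
- Xu, W., Wang, W., Jiang, Y., Svetozarevic, B., and Jones, C. N. Principled preferential Bayesian optimization. ICML, 2024.
- Zermelo, E. Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. Mathematische Zeitschrift, 29:436–460, 1929.

## Appendix A. Preliminaries

**The link.** On the strip $|\operatorname{Im}u|<\pi/2$, both $e^{-u}$ and $\cosh u$ have positive real part. Hence

$$|\sigma(u)|\le1,\qquad \operatorname{Re}\sigma'(u)=\operatorname{Re}\frac1{2+2\cosh u}>0. \tag{4}$$

The coordinate $s=\tanh(u/2)$ maps this strip onto the unit disc, with inverse $\ell(s)=\log\frac{1+s}{1-s}$. In this coordinate,

$$\sigma(u-u')=\frac12\Big(1+\frac{s-s'}{1-ss'}\Big)=\frac{(1+s)(1-s')}{2(1-ss')}. \tag{5}$$

**Nets.** For $\epsilon\le1/2$, Assumption 2.1 gives a set of at most $\epsilon^{-C}$ points whose features approximate every $k(x,\cdot)$ within $\epsilon$. We call it an $\epsilon$-net. Its best point has gap at most $B\epsilon$.

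## Appendix B. Proofs of Lems. 3.1 and 3.2

**Proof of Lem. 3.1.** The first claim follows from $\sigma(u-3M)\le b_Q(u)\le\sigma(u+3M)$.

By (4), $\operatorname{Re}b_Q'>0$ on the strip. Integrating along segments shows that $b_Q$ is injective there. For $p\in J$, we have $b_Q'(\theta_Q(p))\ge\sigma'(8M)$. By Koebe's quarter theorem, the image of the unit disc around $\theta_Q(p)$ contains the disc of radius $\sigma'(8M)/4$ around $p$. The inverse is therefore defined on $\Omega$ and takes values within distance one of $[-5M,5M]$. ∎

**Proof of Lem. 3.2.** We use Thm. 2 and Prop. 21 of Nacu & Peres (2005). If $\varphi:J\to(0,1)$ is real analytic on a closed interval $J\subset(0,1)$, then a Bernoulli$(\varphi(p))$ variable can be generated exactly from Bernoulli$(p)$ bits. The number of bits has an exponential tail, uniformly in $p\in J$. The use of a conformal map and a geometric index also follows their construction.

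Applying this result to $\varphi=(1+\zeta/\lambda)/2$ gives independent signs $Z_1,Z_2,\dots$ with mean $\zeta(p)/\lambda$. Draw an independent index $G$ with $\mathbb P(G=j)=(1-\lambda)\lambda^j$. Let $V$ have coordinate $G$ equal to $Z_1\cdots Z_G/(1-\lambda)$, and all other coordinates zero. Then $\mathbb EV_j=\zeta(p)^j$.

For a small $a>0$, the cost $L_1$ of one sign satisfies $\mathbb Ee^{aL_1}\le\lambda^{-1/2}$ uniformly in $p$. The total cost $L$ thus satisfies $\mathbb Ee^{aL}\le\sum_j\lambda^{j/2}<\infty$. Markov's inequality gives the tail bound. ∎

## Appendix C. Proof of Thm. 3.3

Write $\epsilon=\mathsf d(\hat\rho,\rho)$. Norms and inner products in this proof are in $L^2(\hat\rho)$.

For real $u$, the function $p\mapsto\sigma(u-\theta_Q(p))$ belongs to the unit ball of $\mathcal A$, by Lem. 3.1 and (4). Its integral under $\rho$ is $b_Q(u)$. Hence

$$\Big|b_Q(u)-\int\sigma(u-\theta_Q(p))\,d\hat\rho(p)\Big|\le\epsilon. \tag{6}$$

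The gradient of (3) is

$$\nabla\mathcal L(\vartheta)(p)=p-\int\sigma(\vartheta(p)-\vartheta(p'))\,d\hat\rho(p').$$

It has mean zero, because $\hat\rho$ has mean $1/2$. Substituting $u=\theta_Q(p)$ in (6) gives $|\nabla\mathcal L(\theta_Q)|\le\epsilon$.

Put $\Delta=\hat\vartheta-\theta_Q$ and $c=\int\Delta\,d\hat\rho$, so $|c|\le6M$. Since $\theta_Q$ is feasible, optimality gives $\langle\nabla\mathcal L(\hat\vartheta),\Delta\rangle\ge0$. Symmetrizing in $p,p'$ and applying the mean value theorem gives

$$\begin{aligned}
\epsilon\|\Delta-c\|&\ge\langle\nabla\mathcal L(\theta_Q)-\nabla\mathcal L(\hat\vartheta),\Delta\rangle\\
&\ge\frac{\sigma'(6M)}2\iint(\Delta(p)-\Delta(p'))^2\,d\hat\rho\,d\hat\rho=\sigma'(6M)\|\Delta-c\|^2.
\end{aligned}$$

Thus $\|\Delta-c\|\le C\epsilon$. Since $\sigma$ is Lipschitz, (6) yields $|b_{\hat Q}(u+c)-b_Q(u)|\le C\epsilon$.

For $|u|\le M$, both $u+c$ and $\theta_{\hat Q}(b_Q(u))$ lie in $[-7M,7M]$. On this interval $b_{\hat Q}'\ge\sigma'(10M)$, and the claim follows. ∎

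## Appendix D. Proof of Thm. 5.1

First let the memory be unlimited and let every epoch run to completion. Condition on the history before epoch $j$.

**Calibration error.** Put $\epsilon=\|v(\hat\rho)-v(\rho)\|$. Rounding $\rho$ to the grid while preserving its mean changes $v(\rho)$ by at most $C/N$. Hence

$$\epsilon\le2\|\bar V-v(\rho)\|+C/N.$$

The vector $\bar V$ averages $N$ bounded i.i.d. Hilbert space vectors. The norm on the right has expectation at most $C/\sqrt N$ and bounded differences $C/N$. McDiarmid's inequality therefore gives

$$\mathbb E\exp(N\epsilon^2/C)\le2. \tag{7}$$

**Regret of the scalar queries.** Condition also on the calibration. By (1), (2), Lem. 3.2 and Thm. 3.3, the answer to query $x$ has conditional mean

$$\int\theta_{\hat Q}(b_Q(u))\,dP_x(u)=f(x)+c+\mathcal O(\epsilon).$$

Compare this with an ideal answer in $\{-H,H\}$ of mean exactly $f(x)+c$. Since $|f+c|\le H/2$, the ideal probabilities lie in $[1/4,3/4]$. The conditional $\chi^2$ divergence of each answer is thus at most $C\epsilon^2$. The likelihood ratio of the whole run has second moment at most $e^{Cn\epsilon^2}$ under the ideal law.

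By Cauchy–Schwarz, the actual expected regret of the $n$ queries is at most $\mathcal R(n)e^{Cn\epsilon^2}$. For large $C_0$, averaging with (7) bounds this by $2\mathcal R(n)$.

**Regret of the other experiments.** All other experiments in the epoch are independent draws from $\xi_j$. Their number is a stopping time with expectation at most $Cn$. By Wald's identity, their expected regret is at most $Cn$ times the mean gap under $\xi_j$.

For $j\ge1$, that mean gap has expectation at most $2\mathcal R(2^{j-1})/2^{j-1}$. For $j=0$, it is at most $2M$. Epochs $0,\dots,\lfloor\log_2T\rfloor$ cover at least $T$ steps, so summation proves the bound for unlimited memory.

**Finite memory.** The two executions agree unless one of the first $T$ probes needs more than $m$ bits. This has probability at most $CTe^{-m/C}\le1/T$ when $m$ is a sufficiently large multiple of $\log T$. It adds at most $2M$ to the expected regret. ∎

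## Appendix E. Proof of Thm. 5.2

We use a variant of the phased elimination algorithm of Li & Scarlett (2022), and recall its analysis to account for the shift.

The function $f+c$ has norm at most $B+6M$ for the kernel $k+1$. The information gain of that kernel is at most $\gamma_n+\frac12\log(1+n)\le C\gamma_n$. The last inequality follows by repeating a point with $k(x,x)>0$.

For horizon $n\ge2$, start with a $1/n$-net as the active set. In phase $i$, select $2^i$ active points successively. Each maximizes the posterior standard deviation $\mathsf s(x)$, computed with regularizer one from that phase's points alone. The variance-sum bound of Srinivas et al. (2012) gives $\mathsf s(x)^2\le C\gamma_n2^{-i}$ for all active $x$ at the end of the phase.

If $a(x)$ denotes the ridge regression weights and $\phi$ the feature map, then

$$\mathsf s(x)^2=\Big\|\phi(x)-\sum_la_l(x)\phi(x_l)\Big\|^2+\|a(x)\|^2.$$

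Thus the estimate has bias at most $(B+6M)\mathsf s(x)$, and its weights have norm at most $\mathsf s(x)$. The design does not depend on the current phase's answers. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-2}$, all estimates in all completed phases have error at most

$$\beta_i=C\sqrt{2^{-i}\gamma_n\log n}.$$

Discard the points whose estimates are more than $2\beta_i$ below the largest. The best net point survives, and every survivor has gap at most $4\beta_i+B/n$. Summing over phases gives $\mathcal R(n)\le C\sqrt{n\gamma_n\log n}$. Thm. 5.1 completes the proof. ∎

## Appendix F. Proof of Thm. 5.3

We first construct a family of instances used for both lower bounds.

Choose $w:\mathcal X\to[0,1]$ with minimum zero and maximum one, such that $w+w_0\in\mathcal H_k$ for a constant $w_0$. Fix $r\in(0,1/4]$ so small that

$$\ell(r)\|w+w_0\|_k\le B,\qquad \ell(r)(1+|w_0|)\le M.$$

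Let $I=[-r,r]$. For a positive measure $\mu$ on $I$ of mass $|\mu|\le1$, define the instance $\mathcal I(\mu)$ as follows. At $x$, draw

$$s\sim w(x)\mu+(1-w(x)|\mu|)\delta_0,$$

and set $U=\ell(s)+\kappa w_0$, where $\kappa=\int\ell\,d\mu$. Then $f=\kappa(w+w_0)$, and Assumption 2.2 holds. The common shift $\kappa w_0$ does not affect comparisons, so (5) applies to the variables $s$.

Let $\mu^-$ be the reflection of $\mu$, and suppose $\kappa>0$. The gap of $x$ is $\kappa(1-w(x))$ in $\mathcal I(\mu)$ and $\kappa w(x)$ in $\mathcal I(\mu^-)$. If $\mathrm{TV}$ is the total variation distance between the two transcript laws, then on one of the instances

$$\mathbb ER_T\ge\tfrac12\kappa T(1-\mathrm{TV}). \tag{8}$$

***Main proof.*** Take $\mu=\frac13\delta_r+\frac23\delta_{-r/2}$. Since $\ell$ is odd and strictly convex on $[0,1)$, we have $\kappa>0$.

Put $\beta=r^2/2$. Both $\mu$ and $\mu^-$ have mean zero and second moment $\beta$, and the product of their two atoms is $-\beta$. For any two atoms $s,s'$ of the same measure, equal or not,

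$$\frac{s-s'}{1-ss'}=\frac{s-s'}{1+\beta}.$$

Fix a sequence of inputs and answers. Let $\alpha_t$ be the unnormalized law of $s_t$, weighted by the likelihood of the answers through time $t$. Define

$$a_t=\alpha_t(\{0\}),\qquad b_t=\alpha_t(I\setminus\{0\}),\qquad c_t=\int s\,d\alpha_t.$$

Write $w_t=w(x_t)$ and $\varepsilon_t=2Y_t-1$. Initially $(a_1,b_1,c_1)=(1-w_1,w_1,0)$. By (5),

$$\begin{aligned}
a_t&=\frac{1-w_t}2\big(a_{t-1}+b_{t-1}-\varepsilon_tc_{t-1}\big),\\
b_t&=\frac{w_t}2\Big(a_{t-1}+b_{t-1}-\frac{\varepsilon_tc_{t-1}}{1+\beta}\Big),\\
c_t&=\frac{w_t\varepsilon_t\beta}2\Big(a_{t-1}+\frac{b_{t-1}}{1+\beta}\Big).
\end{aligned}$$

The likelihood $a_T+b_T$ is therefore the same in both instances. The algorithm's choice probabilities are also the same, so $\mathrm{TV}=0$. Now apply (8). ∎

## Appendix G. Proof of Thm. 5.4

Fix two laws $P_0,P_1$ on $[-M,M]$, and put $Q=(P_0+P_1)/2$ and $b=b_Q$. Define operators on $L^2(Q)$ by

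$$(\mathsf K\psi)(u)=\int\sigma(u-u')\psi(u')\,dQ(u'),\qquad \mathsf L\psi=b\cdot\mathsf K\psi.$$

For a word $\omega$ in $\mathsf K,\mathsf L$, let $t_i(\omega)=\int\omega1\,dP_i$.

This number is the probability of an event observable with memory two. Start with an experience from $P_i$, and read the word from left to right. For $\mathsf K$, compare a fresh draw from $Q$ with the current experience, and make the fresh draw current. For $\mathsf L$, first compare one extra draw from $Q$ with the current experience, and then proceed as for $\mathsf K$. The older experience wins every comparison with probability $t_i(\omega)$.

**Lemma G.1.** Let $\Lambda\ge1$. Suppose that two pairs $(P_0,P_1)$ and $(P_0',P_1')$ satisfy $|t_i(\omega)-t_i'(\omega)|\le\tau:=e^{-C\Lambda^3}$ for $i=0,1$ and all words of length at most $C\Lambda^2$. Then

$$\Big|\int u\,d(P_1-P_0)-\int u\,d(P_1'-P_0')\Big|\le e^{-\Lambda}.$$

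*Proof.* We use the words to approximate powers of $b$, and then apply Thm. 3.3.

**Step 1: spectrum.** We have $\mathsf K=e^{u/2}\mathsf Ge^{-u/2}$, where $\mathsf G$ has kernel

$$\frac1{2\cosh((u-u')/2)}=\sum_{j\ge0}e_j(u)e_j(u'),\qquad e_j(u)=\frac{s^j}{\sqrt2\cosh(u/2)}.$$

Thus $\mathsf G=\Phi\Phi^*$, where $\Phi a=\sum_ja_je_j$ maps $\ell^2$ to $L^2(Q)$. Since $\sum_{i\ge j}e_i^2=s^{2j}/2$, we have $\|\Phi\|\le1$, and the $(j+1)$-st eigenvalue of $\mathsf G$ is at most $\tanh(M/2)^{2j}$.

For $\delta\in(0,1/2)$, let

$$\chi(z)=1-\prod_\alpha(1-z/\alpha),$$

where $\alpha$ runs over the eigenvalues larger than $\delta^2$ of both $\mathsf G$ and its primed counterpart. This polynomial has degree at most $C\log(1/\delta)$, and its absolute coefficients sum to at most $e^{C\log^2(1/\delta)}$. It vanishes at zero, equals one at those eigenvalues, and lies in $[0,1]$ on $[0,\delta^2]$. Hence

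$$\|\chi(\mathsf G)\|\le1,\qquad \|(1-\chi(\mathsf G))\Phi\|\le\delta.$$

**Step 2: powers of $b$.** We have $e^{-u/2}b=\Phi(\Phi^*e^{-u/2})$. By (4), $b$ is holomorphic and bounded by one in the disc $|s|<1$. Multiplication by such a function does not increase the $\ell^2$ norm of Taylor coefficients. For every $j\ge1$, therefore, $e^{-u/2}b^j=\Phi a$ for some $a$ with $\|a\|\le e^{M/2}$.

In the norm $\|\psi\|_*=\|e^{-u/2}\psi\|_{L^2(Q)}$, both $\chi(\mathsf K)$ and multiplication by $b$ are contractions. Also, $\|\chi(\mathsf K)b^j-b^j\|_*\le C\delta$. Since $\mathsf K1=b$, induction gives

$$\|(b\,\chi(\mathsf K))^{j-1}\mathsf K1-b^j\|_*\le Cj\delta.$$

Because $\chi(0)=0$, the operator $b\,\chi(\mathsf K)$ is a combination of words $\mathsf L\mathsf K^l$. Its coefficients are the same for both pairs.

Let $\rho_i$ be the law of $b(U)$ under $P_i$, and define $\rho_i'$ from the primed pair. Using $P_i\le2Q$, and only words of length at most $Cj\log(1/\delta)$, we obtain

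$$\Big|\int p^j\,d(\rho_i-\rho_i')\Big|\le Cj\delta+\tau e^{Cj\log^2(1/\delta)}.$$

**Step 3: means.** Truncating its Chebyshev series approximates any function in the unit ball of $\mathcal A$ within $Ce^{-n/C}$ on $J$. The approximant has degree at most $n$ and absolute coefficient sum at most $e^{Cn}$.

Choose $n=\lceil C_1\Lambda\rceil$, then $\delta=e^{-C_2\Lambda}$, and then the constant in $\tau$, each sufficiently large. This makes $\epsilon:=\max_i\mathsf d(\rho_i,\rho_i')$ smaller than any prescribed constant multiple of $e^{-\Lambda}$.

Apply Thm. 3.3 with $\rho=(\rho_0+\rho_1)/2$ and $\hat\rho=(\rho_0'+\rho_1')/2$. The gradient of (3) vanishes at $\theta_{Q'}$, so we may take $\hat Q=Q'$. With the same $c$ for $i=0,1$,

$$\int u\,dP_i'=\int\theta_{Q'}\,d\rho_i'=\int\theta_{Q'}\,d\rho_i+\mathcal O(\epsilon)=\int u\,dP_i+c+\mathcal O(\epsilon).$$

Subtracting proves the lemma. ∎

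***Main proof.*** Take an $e^{-\Lambda}$-net and a fixed point $x_0$. For each net point $x$, estimate all the probabilities in Lem. G.1 for $(P_{x_0},P_x)$ within $\tau/2$. By Hoeffding's inequality, $e^{C\Lambda^3}$ experiments suffice for total failure probability at most $e^{-\Lambda}$.

For each $x$, choose a pair of laws whose probabilities are within $\tau/2$ of the estimates, if one exists. On the success event such a pair exists, and its mean difference is within $e^{-\Lambda}$ of $f(x)-f(x_0)$. Commit to the net point with the largest estimated difference.

The expected regret is at most $Ce^{C\Lambda^3}+CTe^{-\Lambda}$. For large $T$, take $\Lambda$ to be a small multiple of $(\log T)^{1/3}$, so that the first term is $\mathcal O(\sqrt T)$. Bounded $T$ is absorbed in the constant. ∎

## Appendix H. Proof of Thm. 5.5

We keep the notation of Appendix F. Constants in this appendix may depend on $q$.

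For a tree $F$ with a nonnegative integer exponent $a_i$ at each vertex, define

$$t_F(\mu)=\int\prod_is_i^{a_i}\prod_{\{i,j\}\in E(F)}\frac1{1-s_is_j}\ \prod_id\mu(s_i).$$

Call $F$ *admissible* if it has at most $q$ vertices and all its exponents are at most $m+1$.

**Proposition H.1 (Tree Matching).** There is a positive measure $\mu$ on $I$, of mass at most one, such that $\int\ell\,d\mu\ge e^{-Cm}$ and $t_F(\mu)=t_F(\mu^-)$ for every admissible $F$.

We will start from an even density and move it in a direction that changes the mean but preserves every $t_F$. Sec. H.1 places all gradients of the $t_F$ in a space of dimension $\mathcal O(m)$. Sec. H.2 finds densities at which the gradient of the mean stays away from that space.

### H.1 The gradients

Write $\|\cdot\|_1$ for the sum of absolute values of a sequence, or of the coefficients of a power series. For a real sequence $h\in\ell^1$, define the Hankel operator

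$$(\Gamma_h\psi)(s)=\sum_{i\ge0}s^i\sum_{j\ge0}h_{i+j}\psi_j,\qquad \|\Gamma_h\psi\|_1\le\|h\|_1\|\psi\|_1.$$

For $g\in C(I)$, let $\hat g_j=\int_Is^jg(s)\,ds$. Then $\|\hat g\|_1\le\|g\|_\infty$ and

$$(\Gamma_{\hat g}\psi)(s)=\int_I\frac{\psi(s')g(s')}{1-ss'}\,ds'.$$

Define the function of a rooted tree recursively by $\psi=s^a\prod_i\Gamma_h\psi_i$. Here $a$ is the exponent at the root, and the $\psi_i$ are the functions of the subtrees rooted at its children. The derivative of $t_F(g\,ds)$ in direction $\dot g$ is

$$\sum_{i\in V(F)}\int_I\psi_{F,i}\,\dot g\,ds, \tag{9}$$

where $\psi_{F,i}$ is the function of $F$ rooted at $i$, with $h=\hat g$.

Let $W_j(h)$ be the span of the functions of rooted trees with at most $j$ vertices and *all exponents zero*. Let $\mathcal P_DW_j(h)$ be the span of their products with polynomials of degree at most $D$.

**Lemma H.2.** If a rooted tree has $j$ vertices and total exponent at most $A$, its function $\psi$ satisfies $s^A\psi\in\mathcal P_{2A}W_j(h)$.

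*Proof.* It suffices to treat total exponent exactly $A$. The claim is preserved by changing the root exponent. It is also preserved by joining trees at their roots, because $W_jW_{j'}\subset W_{j+j'-1}$. It remains to apply $\Gamma=\Gamma_h$, which adds a new root.

By definition, $\Gamma\chi-s^i\Gamma(s^i\chi)$ is a polynomial of degree less than $i$. Suppose $s^A\psi=\sum_{i\le2A}s^i\chi_i$ with $\chi_i\in W_j$. Modulo polynomials of degree less than $2A$,

$$s^A\Gamma\psi\equiv s^{2A}\Gamma(s^A\psi)\equiv\sum_{i\le2A}s^{2A-i}\Gamma\chi_i.$$

Since $1$ and each $\Gamma\chi_i$ belong to $W_{j+1}$, the induction is complete. ∎

### H.2 A well-conditioned positive density

Let $n_0=\max_{h\in\ell^1}\dim W_q(h)$. Linear independence is an open condition, so the maximum is attained at a finitely supported sequence $h^\circ$. Fix $n_0$ trees whose functions $\phi_1^h,\dots,\phi_{n_0}^h$ form a basis of $W_q(h)$ at $h=h^\circ$. These choices do not depend on $m$.

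Put $\phi_0^h=\ell$, and consider the linear map

$$\mathsf S_n(h):(c_{ij})\longmapsto\sum_{i=0}^{n_0}\sum_{j=0}^{n-1}c_{ij}s^j\phi_i^h\in L^2(I).$$

Let $\varsigma_n(h)$ be its least singular value, using the Euclidean norm $|\cdot|$ on coefficients.

Each $\phi_i^h$ with $i\ge1$ is a continuous polynomial in $h$ of degree less than $q$. Since $|s|\le1/4$ on $I$, the map $\mathsf S_n(h)$ is bounded and Lipschitz in $h$ on bounded subsets of $\ell^1$, uniformly in $n$. This also holds with target space $C(I)$.

We use two classical bounds for a polynomial $p=\sum_jp_js^j$ of degree at most $D$, with norms taken on $I$:

$$|p_j|\le2^D(2/r)^j\|p\|_\infty,\qquad \|p\|_\infty\le\frac{D+1}{\sqrt{2r}}\|p\|_{L^2}. \tag{10}$$

The first follows from Bernstein's ellipse inequality and Cauchy's estimate. The second follows from expansion in Legendre polynomials.

**Lemma H.3.** For real polynomials $a,b$ of degree at most $D$, with $D\ge1$,

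$$\|a+b\ell\|_{L^2(I)}\ge e^{-CD}(\|a\|_1+\|b\|_1).$$

*Proof.* Normalize $\|a\|_1+\|b\|_1=1$, and let $\epsilon=\|a+b\ell\|_\infty\le1$. The function

$$\Psi(u)=a(\tanh(u/2))+u\,b(\tanh(u/2))$$

is holomorphic and bounded by $e^{CD}$ on the domain $\{|u|<8,\ |u\pm i\pi|>1\}$. This domain contains the segments $\ell(I)$ and $\ell(I)+2\pi i$.

On the first segment $|\Psi|\le\epsilon$. The two-constants theorem gives $|\Psi|\le e^{CD}\epsilon^\alpha$ on the second, for a fixed $\alpha\in(0,1)$. Now

$$\Psi(u+2\pi i)-\Psi(u)=2\pi i\,b(\tanh(u/2)).$$

Hence $b$, and then $a$, is bounded by $e^{CD}\epsilon^\alpha$ on $I$. By (10), $1\le e^{CD}\epsilon^\alpha$.

Finally, $a+b\ell$ has derivative bounded by $C$ on $I$. Its squared $L^2$ norm is therefore at least $\epsilon^3/C$. ∎

**Lemma H.4.** For every $n\ge1$, there is an even $g_0\in C(I)$ with $1/2\le g_0\le3/2$ and $\varsigma_n(\hat g_0)\ge e^{-Cn}$.

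*Proof.* Put $N=2n$.

**Step 1: a sparse sequence.** The functions $\phi_i^{h^\circ}$ with $i\ge1$ are polynomials. Let the integer $K$ exceed their degrees and all indices in the support of $h^\circ$. Define $h$ by $h_{jN}=h_j^\circ$, with all other entries zero. The definition of $\Gamma_h$ gives

$$\phi_i^h(s)=\phi_i^{h^\circ}(s^N),\qquad i\ge1.$$

In the polynomial $\sum_{i\ge1,\,j<N}c_{ij}s^j\phi_i^h$, different values of $j$ occupy different residue classes of degrees modulo $N$. By independence of the $\phi_i^{h^\circ}$, its coefficient norm is at least $|(c_{ij})_{i\ge1}|/C$. Its degree is less than $KN$. Lem. H.3 thus gives $\varsigma_N(h)\ge e^{-Cn}$.

**Step 2: a signed density.** Let $D=K'N$ for a large constant integer $K'\ge K$. Let $g_1$ be the unique polynomial of degree at most $D$ whose moments of orders $0,\dots,D$ are $h_0,\dots,h_D$. It is even, because $N$ is even.

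Expanding one factor of $g_1^2$ in monomials and using (10) gives

$$\|g_1\|_{L^2}^2\le\|h^\circ\|_1\,2^D(2/r)^{KN}\|g_1\|_\infty.$$

The second bound in (10) then gives $\|g_1\|_\infty\le CD^22^D(2/r)^{KN}$. As $r\le1/4$,

$$\|\hat g_1-h\|_1\le r^D\|g_1\|_\infty\le CD^22^{-D}(2/r)^{KN}.$$

Choose $K'$ so large that this perturbation changes $\varsigma_N$ by at most half. We obtain $\varsigma_N(\hat g_1)\ge e^{-Cn}$ and $\|g_1\|_\infty\le e^{Cn}$.

**Step 3: positivity.** Let $\Delta(z)$ be the determinant of $\mathsf S_N^*\mathsf S_N$ at the moment sequence of $1-z+zg_1$. It is a polynomial in $z$ of degree at most $Cn$, and $\Delta(1)\ge e^{-Cn^2}$.

Put $z_0=1/(2+2\|g_1\|_\infty)\ge e^{-Cn}$. Chebyshev's extrapolation inequality gives

$$\Delta(1)\le(4/z_0)^{\deg\Delta}\max_{[0,z_0]}\Delta.$$

Hence $\Delta(z)\ge e^{-Cn^2}$ for some $z\in[0,z_0]$. Set $g_0=1-z+zg_1$. This function is even and lies in $[1/2,3/2]$.

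**Step 4: the least singular value.** We show that one small singular value of $\mathsf S_n$ forces $n$ small singular values of $\mathsf S_{2n}$. Evaluate everything at $\hat g_0$.

Choose polynomials $p_0,\dots,p_{n_0}$ of degree less than $n$, with total coefficient norm one, such that $\|\sum_ip_i\phi_i\|_{L^2}=\varsigma_n$. For every polynomial $a$ of degree less than $n$,

$$\Big\|\sum_iap_i\phi_i\Big\|_{L^2}\le2|a|\varsigma_n,\qquad |(ap_i)_i|\ge4^{-n}|a|.$$

The second inequality holds because Mahler measure is multiplicative and lies between $2^{-\deg p}|p|$ and $|p|$.

These tuples form an $n$-dimensional subspace. So at least $n$ singular values of $\mathsf S_N$ are at most $2\cdot4^n\varsigma_n$. All its singular values are at most $C$. Therefore

$$e^{-Cn^2}\le\Delta(z)\le e^{Cn}(2\cdot4^n\varsigma_n)^{2n},$$

which gives $\varsigma_n\ge e^{-Cn}$. ∎

### H.3 Proof of Prop. H.1

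Set $A=q(m+1)$ and $n=2A+1$, and take $g_0$ from Lem. H.4. By Lipschitz continuity, there is $\delta\in[e^{-Cn},1/2]$ such that $\varsigma_n(\hat g)\ge\delta$ whenever $\|g-g_0\|_\infty<\delta$.

Throughout this ball, $\phi_1^{\hat g},\dots,\phi_{n_0}^{\hat g}$ are independent. By maximality of $n_0$, they form a basis of $W_q(\hat g)$.

Let $G(g)$ be $s^A\ell$ minus its $L^2(I)$ projection onto $\mathcal P_{2A}W_q(\hat g)$. Then $G(g)=\mathsf S_n(\hat g)c$ for a coefficient vector $c$ with one entry equal to one. Hence

$$\delta\le\delta|c|\le\|G(g)\|_{L^2}\le1,\qquad \|G(g)\|_\infty\le C/\delta.$$

The Gram matrix of the projection is invertible throughout the ball, so $G$ is a smooth map into $C(I)$. The differential equation

$$\dot g=s^AG(g),\qquad g(0)=g_0,$$

therefore has a solution that stays in the ball for time at least $\delta^2/C$.

By (9) and Lem. H.2, every admissible $t_F$ is constant along this solution. Meanwhile,

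$$\int_I\ell\,\dot g\,ds=\langle s^A\ell,G(g)\rangle=\|G(g)\|_{L^2}^2\ge\delta^2.$$

Let $\mu=g\,ds$ at the final time. Since $0\le g\le2$, it is positive with mass at most $4r\le1$. Since $g_0$ is even, $\int\ell\,d\mu\ge\delta^4/C\ge e^{-Cm}$.

Reflection multiplies $t_F$ by $(-1)^{\sum_ia_i}$. If the total exponent is odd, then $t_F(\mu)=t_F(g_0\,ds)=0$. Thus $t_F(\mu^-)=t_F(\mu)$ in every case. ∎

### H.4 Main proof of Thm. 5.5

Take $\mu$ from Prop. H.1 and $\eta=(2Tm^q)^{-1/(q+1)}$. Compare the instances $\mathcal I(\eta\mu)$ and $\mathcal I(\eta\mu^-)$.

Call a step *rare* if $s_t\ne0$, and add the indicators of rare steps to the transcript. Given the past, each step is rare with probability at most $\eta$. Let $\mathcal E$ be the event that there are no $q+1$ rare steps with successive time gaps at most $m$. In either instance,

$$\mathbb P(\mathcal E^c)\le Tm^q\eta^{q+1}=1/2.$$

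The edges $\{t,\pi_t\}$ form a tree of maximum degree at most $m+1$. On $\mathcal E$, each connected component of rare steps has at most $q$ vertices.

Fix an augmented transcript in $\mathcal E$. Its likelihood is a product of the following factors:

- the algorithm's choice probabilities;
- $\eta w(x_t)$ for each rare step, and $1-\eta w(x_t)|\mu|$ for each other step;
- $1/2$ for each edge with no rare endpoint;
- one integral for each component of rare steps.

Only the last factors can differ between the instances. By (5), each edge incident to a rare vertex $i$ contributes one numerator factor $1\pm s_i$. Each edge within a component also contributes $(1-s_is_j)^{-1}$. The integral is therefore a linear combination of admissible $t_F$, so it too is the same in both instances.

The transcript laws agree on $\mathcal E$, and hence $\mathrm{TV}\le1/2$. By (8),

$$R_T^\star(m)\ge\tfrac14\eta Te^{-Cm}\ge e^{-C_qm}T^{q/(q+1)}.\qquad∎$$

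## Appendix I. Proof of Cor. 5.6

Part 1 follows from Thms. 5.3 and 5.4.

For part 2, first suppose that $m_T=o(\log T)$ along a subsequence. For every $q$, Thm. 5.5 gives regret at least $T^{q/(q+1)-o(1)}$ along that subsequence. This excludes $\mathcal O(T^{1-\beta})$ for every $\beta>0$.

For the converse, project the kernel features onto the span of an $\epsilon$-net. Every $n\times n$ kernel matrix then splits into a positive semidefinite part of rank at most $\epsilon^{-C}$ and another of trace at most $n\epsilon^2$. Thus

$$\gamma_n\le\epsilon^{-C}\log(1+n)+n\epsilon^2.$$

Choosing $\epsilon$ as a small negative power of $n$ shows that the bound of Thm. 5.2 is $\mathcal O(n^{1-\alpha})$ for some $\alpha>0$.

If $\liminf_T m_T/\log T>0$, choose $a\in(0,1)$ so small that Thm. 5.2 applies at horizon $n=\lfloor T^a\rfloor$ for all large $T$. Restarting the algorithm every $n$ steps gives regret $\mathcal O(T^{1-a\alpha})$. ∎
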